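\documentclass[pra,onecolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\pnorm}[2]{\lVert#1\rVert_{\mathrm{Pauli},#2}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Olow}{O^{(\mathrm{low})}}

\begin{document}

\title{A short proof that arbitrary quantum processes can be predicted}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Huang, Chen, and Preskill on predicting an arbitrary $n$-qubit process from $\mathcal{O}(\log n)$ randomized experiments. Existing proofs use a quantum Bohnenblust--Hille inequality and a second norm inequality for bounded-degree observables. We use one estimate instead: the square roots of the influences of a $k$-local observable sum to at most $21^k$ times its spectral norm. It is proved by rotating all the qubits of a random product state and differentiating a trigonometric polynomial. The only results we quote are the inequalities of Cauchy--Schwarz, H\"older, and Hoeffding. The theorem is obtained in full, with explicit constants and a slightly smaller sample size.
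\end{abstract}

\maketitle

\section{Introduction}

A quantum process $\mathcal{E}$ on $n$ qubits has exponentially many parameters, yet the function
\begin{equation}
(\rho,O)\longmapsto \Tr(O\,\mathcal{E}(\rho))
\end{equation}
can be learned efficiently in an average-case sense. This is the main theorem of Huang, Chen, and Preskill \cite[Theorem~1; detailed form in Theorem~14]{HCP}. It covers every process, every bounded-degree observable $O$, and every distribution of inputs $\rho$ that is invariant under single-qubit Clifford gates. For fixed accuracy parameters, the number of experiments is logarithmic in $n$.

Most of the work in \cite{HCP} goes into two norm inequalities. The first is a quantum Bohnenblust--Hille inequality, which bounds the $\ell_{2k/(k+1)}$ norm of the Pauli coefficients of a $k$-local observable. The second bounds the $\ell_1$ norm of the coefficients of a bounded-degree observable. Both are derived from an algorithm for optimizing local Hamiltonians, which is analyzed by polarization on $nk$ qubits.

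Volberg and Zhang \cite{VZ} found a simpler route to the first inequality, later sharpened in \cite{BSVZ}; see also \cite{SVZ}. They reduce it to the Bohnenblust--Hille inequality on the Boolean cube, which then carries the difficulty. The proof of that inequality in \cite{DMP} combines Blei's mixed-norm inequality, hypercontractivity, polarization, and Markov-type bounds for homogeneous parts. Its constant has recently been made polynomial \cite{Iva}. The extension of observable learning to qudits \cite{KSVZ} also goes through Bohnenblust--Hille inequalities. The extension to general product distributions \cite{CDHHLL} does not, but it uses polynomially many samples.

In this work we prove the theorem with no Bohnenblust--Hille inequality, classical or quantum. Both norm inequalities are replaced by one bound on influences, Theorem~\ref{thm:inf}, which has a direct proof on the $n$ qubits themselves. Section~\ref{sec:alg} states the algorithm and its guarantee. Section~\ref{sec:ideas} outlines the argument and credits its ingredients. The two short appendices contain the entire proof.

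\section{Predicting a process from randomized experiments}\label{sec:alg}

For a Pauli string $P\in\{I,X,Y,Z\}^{\otimes n}$, let $\dom(P)=\{j:P_j\neq I\}$ and call $|P|=|\dom(P)|$ its weight. An observable is a Hermitian operator $B=\sum_P b_PP$. It is \emph{$k$-local} if $b_P=0$ whenever $|P|>k$. We write $\norm{B}$ for its spectral norm and $\pnorm{B}{p}$ for the $\ell_p$ norm of its coefficients, so that
\begin{equation}\label{eq:parseval}
\pnorm{B}{2}^2=2^{-n}\Tr(B^2)\le\norm{B}^2 .
\end{equation}

Fix integers $\kappa,d\ge1$. The constants in $\mathcal{O}(\cdot)$ depend only on these. An observable has \emph{bounded degree} if it is a sum of terms that each act on at most $\kappa$ qubits, with at most $d$ terms acting on any one qubit. A distribution $\mathcal{D}$ on $n$-qubit states is \emph{locally flat} if it is invariant under every single-qubit Clifford gate, or equivalently under the Hadamard and phase gates on each qubit. Its states may be mixed or entangled. One example is $\mathcal{D}^0$, in which each qubit is independently and uniformly one of the six eigenstates of $X$, $Y$, $Z$.

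The data are those of \cite{HCP}. In each of $N$ independent experiments we prepare $\psi_\ell\sim\mathcal{D}^0$, apply the unknown completely positive trace-preserving (CPTP) map $\mathcal{E}$, and measure each qubit in an independent, uniformly random Pauli basis. The outcome is a product $\phi_\ell$ of Pauli eigenstates. We regard $\psi_\ell$ and $\phi_\ell$ as density matrices.

\subsection{Learning algorithm}

Given $\epsilon,\delta\in(0,1)$ and $\epsilon'\in[0,1]$, and reading $1/0$ as $\infty$, set
\begin{equation}\label{eq:params}
k=\lceil\log_{1.5}(1/\epsilon)\rceil,\quad
\gamma=\frac{(\epsilon')^2}{2},\quad
s=e^3\min(n,\gamma^{-17})^k,\quad
L=43^\kappa\sqrt d,\quad
\tau=\frac1L\sqrt{\frac{\epsilon}{27s}},
\end{equation}
and take
\begin{equation}\label{eq:N}
N=\Big\lceil 2\cdot 9^{k+\kappa}\,\tau^{-2}\ln\big(2e^6n^{k+\kappa}/\delta\big)\Big\rceil .
\end{equation}
For a bounded-degree observable $O=\sum_Qa_QQ$ and each $P$ with $|P|\le k$, compute
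\begin{equation}\label{eq:estimator}
y_\ell(O)=\sum_Q3^{|Q|}a_Q\Tr(Q\phi_\ell),\qquad
\tilde\alpha_P(O)=\frac{3^{|P|}}{N}\sum_{\ell=1}^N\Tr(P\psi_\ell)\,y_\ell(O).
\end{equation}
Here $y_\ell(O)$ is the classical shadow estimate of \cite{HKP}. Discard the small coefficients and predict with the rest:
\begin{equation}\label{eq:h}
\hat\alpha_P(O)=
\begin{cases}
\tilde\alpha_P(O),&|\tilde\alpha_P(O)|>2\tau\pnorm{O}{1},\\
0,&\text{otherwise},
\end{cases}
\qquad
h(\rho,O)=\sum_{|P|\le k}\hat\alpha_P(O)\Tr(P\rho).
\end{equation}
This is the algorithm of \cite{HCP}, except that our cutoff does not depend on $|P|$. The proof also covers their cutoff, as explained at the end of Appendix~\ref{app:learn}.

\subsection{Performance guarantee}

Expand the Heisenberg-evolved observable as $\mathcal{E}^\dagger(O)=\sum_P\alpha_P(O)P$, and let $\Olow=\sum_{|P|\le k}\alpha_P(O)P$.

\begin{theorem}[Predicting an arbitrary process]\label{thm:main}
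Let $\mathcal{E}$ be any $n$-qubit CPTP map. With probability at least $1-\delta$ over the data, the bound
\begin{equation}\label{eq:main}
\E_{\rho\sim\mathcal{D}}\big|h(\rho,O)-\Tr(O\,\mathcal{E}(\rho))\big|^2
\le\epsilon\norm{O}^2+\min\big(\epsilon'\norm{\Olow},\,\norm{O}\big)^2
\end{equation}
holds simultaneously for all locally flat $\mathcal{D}$ and all bounded-degree $O$. The number of experiments satisfies
\begin{equation}\label{eq:Nasymp}
N\le\log(2n/\delta)\cdot\min(2n,\,2/\epsilon')^{\mathcal{O}(k)}.
\end{equation}
Given the values $\Tr(P\rho)$ for $|P|\le k$, training and prediction take classical time $\mathcal{O}(kn^kN)$.
\end{theorem}

This contains both forms of the original theorem. Put $r=2k/(k+1)\in[1,2)$. Since $\min(x,y)^2\le x^ry^{2-r}$ and $(\epsilon')^r\le\epsilon'$, the right side of Eq.~\eqref{eq:main} is at most
\begin{equation}
\epsilon\norm{O}^2+\epsilon'\norm{\Olow}^r\norm{O}^{2-r},
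\end{equation}
which is the error in \cite[Theorem~14]{HCP}. For $\norm{O}\le1$ this is at most $\epsilon+\epsilon'\max(\norm{\Olow}^2,1)$, the error in \cite[Theorem~1]{HCP}. The sample size stated there is
\begin{equation}\label{eq:NHCP}
\log(n/\delta)\,\min\Big(2^{\mathcal{O}(\log\frac1\epsilon\,(\log\log\frac1\epsilon+\log\frac1{\epsilon'}))},\;2^{\mathcal{O}(\log\frac1\epsilon\,\log n)}\Big),
\end{equation}
where, as usual, logarithms are understood to be at least one. Eq.~\eqref{eq:Nasymp} is the same bound without the $\log\log$ term. In particular, $N=\mathcal{O}(\log n)$ for constant $\epsilon,\epsilon',\delta>0$. Taking $\epsilon'=0$ gives error $\epsilon\norm{O}^2$ with $n^{\mathcal{O}(k)}$ samples and time, for constant $\delta$.

\section{Proof ideas}\label{sec:ideas}

\subsection{An influence inequality from single-qubit rotations}

The \emph{influence} of qubit $j$ on $A=\sum_P\alpha_PP$ is $\Inf_j(A)=\sum_{P:P_j\ne I}\alpha_P^2$.

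\begin{theorem}[Influence inequality]\label{thm:inf}
For $k\ge1$, every $k$-local observable $A$ satisfies
\begin{equation}
\sum_{j=1}^n\sqrt{\Inf_j(A)}\le21^k\norm{A}.
\end{equation}
\end{theorem}

Start from a random product state and rotate qubit $j$ about the $X$ or $Z$ axis. The expectation of $A$ changes at an average absolute rate of $\sqrt{\Inf_j(A)}$, up to a factor depending on $k$. Now rotate all the qubits at once, each in the direction that increases the expectation. The rates add. But the expectation is a trigonometric polynomial of degree at most $k$ in the angle, bounded by $\norm{A}$, so its derivative has a bound independent of $n$. Appendix~\ref{app:inf} gives the details.

\subsection{From influences to learning}

Theorem~\ref{thm:inf} is used twice. Applied to $O$, it gives $\pnorm{O}{1}=\mathcal{O}(\norm{O})$. Accurate estimates for individual Pauli strings therefore serve for all bounded-degree observables at once.

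Applied to $\Olow$, it shows that few qubits are influential. Locally flat distributions suppress strings of high weight, so only the low-weight strings on those qubits matter, and there are at most $s$ of them. The algorithm need not identify these strings. After thresholding, no coefficient is estimated worse than it would be by zero, so statistical error is charged only to those $s$ strings. Appendix~\ref{app:learn} gives the details.

\subsection{Relation to earlier arguments}

The statement of Theorem~\ref{thm:inf}, with constant $2^{\mathcal{O}(k\log k)}$, follows from \cite[Theorem~6]{HCP}, which is proved by polarization. Our contribution is the direct proof, and the deduction of the full learning theorem from this inequality alone. Compared with \cite{HCP}, or with its combination with \cite{VZ,BSVZ,DMP}, we need no polarization, no splitting into homogeneous parts, no Markov inequality for polynomials, no mixed-norm inequality, and no passage to the cube. Of hypercontractivity, only one short fourth-moment induction remains.

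The individual tools have precedents.
\begin{itemize}
\item Lemma~\ref{lem:second} is the second-moment computation of \cite{HCP}. We reprove it.
\item Lemma~\ref{lem:first} adapts the textbook induction for Bonami's lemma \cite[Section~9.1]{OD} and applies the fourth moment method \cite{Berger}. Montanaro \cite{Mon} treats similar bounds for products of $4$-designs.
\item Lemma~\ref{lem:rot} uses a crude form of Bernstein's inequality. It is a qubit counterpart of the bounds on $L_1$ influences in \cite{BB,FHKL}. Filmus, Hatami, Keller, and Lifshitz also combine such a bound with hypercontractivity \cite[Proposition~3.18]{FHKL}, which is the closest classical argument to our proof of Theorem~\ref{thm:inf}. Simultaneous rotations generate sums of derivatives in \cite{BELP}, and small unitary steps improve product states in \cite{AGKS}.
\item Keeping the influential coordinates and cutting the degree is the method of the junta theorems \cite{Fri,DFKO}; see also \cite{OZ}.
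\item Learning from $\mathcal{O}(\log n)$ samples by thresholding is due to Eskenazis and Ivanisvili \cite{EI}. Eskenazis, Ivanisvili, and Streck \cite{EIS} showed on the cube that the junta theorem of \cite{DFKO} can replace the Bohnenblust--Hille inequality in that analysis. Appendix~\ref{app:learn} follows their pattern.
\end{itemize}

One step is needed to reach the stated sample size. The first parameter choice in \cite[Appendix~E]{HCP} raises a constant of size $2^{-\Theta(k\log k)}$ to the power $2k$. Substituted directly, it puts a factor $2^{\Theta(k^2\log k)}$ in $N$, which exceeds Eq.~\eqref{eq:NHCP} when $\epsilon'$ is fixed and $\epsilon\to0$. We avoid a quadratic exponent by counting only strings of weight $\mathcal{O}(\log(2/\epsilon'))$ in Corollary~\ref{cor:sparse}.

\section{Outlook}

We have not optimized the constants, but the one in Theorem~\ref{thm:inf} must grow exponentially. Consider a complete depth-$k$ decision tree with distinct $\pm1$ variables at its nodes, which outputs the last variable it reads. As a diagonal observable it is $k$-local, has norm one, and has $2^{k-1}$ qubits of influence $2^{1-k}$.

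For fixed $\epsilon'>0$, Eq.~\eqref{eq:Nasymp} is polynomial in $1/\epsilon$. For $\epsilon'=\epsilon$ it is quasi-polynomial. The present argument does not decide whether $\mathrm{poly}(1/\epsilon)\log n$ experiments suffice in that case.

\appendix

\section{The influence inequality}\label{app:inf}

\subsection{Moments over random states}

\begin{lemma}[Second moments]\label{lem:second}
Let $\rho\sim\mathcal{D}$ with $\mathcal{D}$ locally flat. Then $\E[\Tr(P\rho)\Tr(Q\rho)]=0$ for distinct Pauli strings $P,Q$, and $\E[\Tr(P\rho)^2]\le(2/3)^{|P|}$. For $\mathcal{D}=\mathcal{D}^0$, the latter expectation equals $3^{-|P|}$.
\end{lemma}

\begin{proof}
If $P_j\neq Q_j$, some Pauli gate on qubit $j$ commutes with one of $P,Q$ and anticommutes with the other. This gate preserves $\mathcal{D}$ and changes the sign of $\Tr(P\rho)\Tr(Q\rho)$, which proves the first claim.

Let $S=\dom(P)$. The $3^{|S|}$ strings $P'$ with domain $S$ are conjugate under products of single-qubit Clifford gates, so they have equal second moments. Their squared expectations satisfy $\sum_{P'}\Tr(P'\rho)^2\le2^{|S|}\Tr(\rho_S^2)\le2^{|S|}$, where $\rho_S$ is the reduced state. This proves the second claim.

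Under $\mathcal{D}^0$, we have $\Tr(P\rho)^2=1$ if each qubit $j\in S$ is in an eigenstate of $P_j$, and $\Tr(P\rho)=0$ otherwise.
\end{proof}

\begin{lemma}[First moment]\label{lem:first}
Every $k$-local observable $B$ satisfies $\pnorm{B}{2}\le3^{3k/2}\,\E_{\psi\sim\mathcal{D}^0}|\Tr(B\psi)|$.
\end{lemma}

\begin{proof}
Let $g=\Tr(B\psi)$. We first show, by induction on $n$, that $\E g^4\le\pnorm{B}{2}^4$ for every observable $B$. For $n=0$ this is an equality. For $n\ge1$, write $B=\sum_{p\in\{I,X,Y,Z\}}B_p\otimes p$. Let $g_p$ be the expectation of $B_p$ in the first $n-1$ qubits of $\psi$, and let $v_p=\pnorm{B_p}{2}^2$. Then $g=g_I\pm g_p$, where the last qubit selects the sign and $p\in\{X,Y,Z\}$ uniformly. By Cauchy--Schwarz and the induction hypothesis,
\begin{equation}
\E g^4=\E g_I^4+\frac13\sum_{p\ne I}\big(6\E g_I^2g_p^2+\E g_p^4\big)
\le v_I^2+\sum_{p\neq I}\big(2v_Iv_p+v_p^2\big)
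\le\Big(\sum_pv_p\Big)^2=\pnorm{B}{2}^4 .
\end{equation}
If $B$ is $k$-local, Lemma~\ref{lem:second} and H\"older's inequality now give
\begin{equation}
3^{-k}\pnorm{B}{2}^2\le\E g^2\le(\E|g|)^{2/3}(\E g^4)^{1/3}\le(\E|g|)^{2/3}\pnorm{B}{2}^{4/3},
\end{equation}
which rearranges to the claim.
\end{proof}

\subsection{Rotating all qubits at once}

For $W\in\{X,Z\}$, let $W^{(j)}$ denote $W$ acting on qubit $j$, and define the observable $\partial_j^WA=\frac{\ii}{2}[W^{(j)},A]$.

\begin{lemma}[Sum of derivatives]\label{lem:rot}
For every $k$-local observable $A$, every state $\rho$, and $W\in\{X,Z\}$,
\begin{equation}\label{eq:rot}
\sum_{j=1}^n\big|\Tr(\rho\,\partial_j^WA)\big|\le k(k+1)\norm{A}.
\end{equation}
\end{lemma}

\begin{proof}
Choose $\sigma_j\in\{\pm1\}$ with $\sigma_j\Tr(\rho\,\partial_j^WA)\ge0$, and set
\begin{equation}
U_t=\bigotimes_{j=1}^ne^{\ii t\sigma_jW/2},\qquad f(t)=\Tr(\rho\,U_tAU_t^\dagger).
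\end{equation}
The left side of Eq.~\eqref{eq:rot} is $f'(0)$. Conjugation by $e^{\ii t\sigma_jW/2}$ fixes $I$ and $W$, and sends each other Pauli matrix $p$ to $p\cos t+\ii\sigma_jWp\sin t$. Each string in $A$ has at most $k$ nonidentity factors, so $f(t)=\sum_{\nu=-k}^kc_\nu e^{\ii\nu t}$. Each Fourier coefficient obeys $|c_\nu|\le\max_t|f(t)|\le\norm{A}$. Hence $f'(0)\le\sum_\nu|\nu||c_\nu|\le k(k+1)\norm{A}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inf}]
The map $\partial_j^W$ annihilates $P$ if $P_j\in\{I,W\}$. It sends any other $P$ to $\ii W^{(j)}P$, which up to sign is a Pauli string with the same domain, and distinct $P$ give distinct strings. So $\partial_j^WA$ is $k$-local and $\pnorm{\partial_j^WA}{2}^2=\sum_{P:P_j\notin\{I,W\}}\alpha_P^2$. Every $P$ with $P_j\ne I$ appears in this sum for $W=X$ or for $W=Z$. By Lemmas~\ref{lem:first} and~\ref{lem:rot},
\begin{equation}
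\sum_j\sqrt{\Inf_j(A)}\le\sum_{W,j}\pnorm{\partial_j^WA}{2}
\le3^{3k/2}\E_{\psi\sim\mathcal{D}^0}\sum_{W,j}\big|\Tr(\psi\,\partial_j^WA)\big|
\le2k(k+1)\,3^{3k/2}\norm{A}.
\end{equation}
Finally, $2k(k+1)\le4^k$ and $4\cdot3^{3/2}<21$.
\end{proof}

\subsection{Two corollaries}

\begin{corollary}[Bounded-degree observables]\label{cor:l1}
Every bounded-degree observable $O$ satisfies $\pnorm{O}{1}\le L\norm{O}$, where $L=43^\kappa\sqrt d$.
\end{corollary}

\begin{proof}
Write $O=\sum_Qa_QQ$. For each $j$, at most $4^\kappa d$ strings have $a_Q\ne0$ and $Q_j\ne I$. By Cauchy--Schwarz, Eq.~\eqref{eq:parseval}, and Theorem~\ref{thm:inf},
\[
\pnorm{O}{1}\le|a_I|+2^\kappa\sqrt d\,\sum_j\sqrt{\Inf_j(O)}\le\big(1+42^\kappa\sqrt d\big)\norm{O}\le L\norm{O}.\qedhere
\]
\end{proof}

We need one count. For real $M\ge1$ and $m\ge0$, the number of strings of weight at most $m$ on a given set of at most $M$ qubits is at most
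\begin{equation}\label{eq:count}
\sum_{0\le w\le m}\frac{3^wM^w}{w!}\le e^3M^m .
\end{equation}

\begin{corollary}[Few strings matter]\label{cor:sparse}
Let $A=\sum_P\alpha_PP$ be a $k$-local observable and $\gamma\in[0,1]$. There is a set $\mathcal{S}$ of at most $e^3\min(n,\gamma^{-17})^k$ strings, each of weight at most $k$, such that
\begin{equation}
\sum_{P\notin\mathcal{S}}(2/3)^{|P|}\alpha_P^2\le2\gamma\norm{A}^2 .
\end{equation}
\end{corollary}

\begin{proof}
By Eq.~\eqref{eq:count}, there are at most $e^3n^k$ strings of weight at most $k$. If $\gamma=0$, take all of them. The case $A=0$ is trivial, so assume $\gamma>0$ and $\norm{A}=1$. Set
\begin{equation}
J=\big\{j:\sqrt{\Inf_j(A)}>21^{-k}\gamma\big\},\qquad
m=\min\big(k,\log_{1.5}(1/\gamma)\big),\qquad
\mathcal{S}=\{P:\dom(P)\subseteq J,\ |P|\le m\}.
\end{equation}
Theorem~\ref{thm:inf} gives $|J|\le441^k/\gamma$. Since $441<1.5^{16}$, we have $441^m\le\gamma^{-16}$. Eq.~\eqref{eq:count} therefore gives $|\mathcal{S}|\le e^3\,441^{km}\gamma^{-m}\le e^3\gamma^{-17k}$, and we also have $|\mathcal{S}|\le e^3n^k$.

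A string $P\notin\mathcal{S}$ with $\alpha_P\neq0$ either acts on a qubit outside $J$ or has $m<|P|\le k$. By Theorem~\ref{thm:inf}, strings of the first kind contribute at most
\begin{equation}
\sum_{j\notin J}\Inf_j(A)\le21^{-k}\gamma\sum_j\sqrt{\Inf_j(A)}\le\gamma .
\end{equation}
Strings of the second kind exist only if $m=\log_{1.5}(1/\gamma)$. They have $(2/3)^{|P|}\le\gamma$, so by Eq.~\eqref{eq:parseval} they also contribute at most $\gamma$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:learn}

\subsection{Estimating the coefficients}

Fix strings $P,Q$ with $|P|\le k$ and $|Q|\le\kappa$. By Eq.~\eqref{eq:estimator}, $\tilde\alpha_P(Q)$ is the average of $N$ independent copies of
\begin{equation}
T=3^{|P|+|Q|}\Tr(P\psi)\Tr(Q\phi),\qquad|T|\le3^{k+\kappa}.
\end{equation}
With probability $3^{-|Q|}$ the measurement bases agree with $Q$ on $\dom(Q)$, and then $\Tr(Q\phi)$ is the outcome of measuring $Q$ on $\mathcal{E}(\psi)$. Otherwise $\Tr(Q\phi)=0$. Hence, by Lemma~\ref{lem:second},
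\begin{equation}
\E T=3^{|P|}\E_{\psi\sim\mathcal{D}^0}\big[\Tr(P\psi)\Tr(\mathcal{E}^\dagger(Q)\psi)\big]=\alpha_P(Q).
\end{equation}

Hoeffding's inequality \cite{Hoe} states that an average of $N$ independent variables in $[-b,b]$ differs from its mean by more than $\tau$ with probability at most $2\exp(-N\tau^2/(2b^2))$. By Eq.~\eqref{eq:count} there are at most $e^6n^{k+\kappa}$ pairs $(P,Q)$. So Eq.~\eqref{eq:N} ensures that, with probability at least $1-\delta$, all of them satisfy $|\tilde\alpha_P(Q)-\alpha_P(Q)|\le\tau$. This event involves neither $O$ nor $\mathcal{D}$, and we assume it from now on.

\subsection{Bounding the prediction error}

Let $O$ be any bounded-degree observable, and drop the argument $O$ from the coefficients. Put $\theta=\tau\pnorm{O}{1}$. Corollary~\ref{cor:l1} gives $\theta\le\tau L\norm{O}$. Both $\tilde\alpha_P$ and $\alpha_P$ are linear in $O$, so $|\tilde\alpha_P-\alpha_P|\le\theta$ for $|P|\le k$.

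If Eq.~\eqref{eq:h} keeps the coefficient of $P$, then $|\alpha_P|>\theta$ and the error is at most $\theta$. If it discards the coefficient, the error is $|\alpha_P|\le3\theta$. In both cases
\begin{equation}\label{eq:threshold}
|\hat\alpha_P-\alpha_P|\le\min(|\alpha_P|,3\theta).
\end{equation}

Set $\hat\alpha_P=0$ for $|P|>k$. Take $\mathcal{S}$ from Corollary~\ref{cor:sparse} with $A=\Olow$ and $\gamma=(\epsilon')^2/2$, so that $|\mathcal{S}|\le s$. For any locally flat $\mathcal{D}$, Lemma~\ref{lem:second} and Eq.~\eqref{eq:threshold} give
\begin{align}
\E_{\rho\sim\mathcal{D}}\big|h(\rho,O)-\Tr(O\,\mathcal{E}(\rho))\big|^2
&\le\sum_P(2/3)^{|P|}(\hat\alpha_P-\alpha_P)^2\nonumber\\
&\le9\theta^2s+\sum_{|P|>k}(2/3)^{|P|}\alpha_P^2+\sum_{|P|\le k,\;P\notin\mathcal{S}}(2/3)^{|P|}\alpha_P^2 .
\end{align}
Since $\mathcal{E}$ maps states to states, $\norm{\mathcal{E}^\dagger(O)}\le\norm{O}$, and so $\sum_P\alpha_P^2\le\norm{O}^2$ by Eq.~\eqref{eq:parseval}. We bound the three terms in turn.
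\begin{enumerate}
\item The first is at most $9\tau^2L^2s\norm{O}^2=\frac13\epsilon\norm{O}^2$.
\item The second is at most $(2/3)^{k+1}\norm{O}^2\le\frac23\epsilon\norm{O}^2$.
\item The third is at most $\norm{O}^2$, and by Corollary~\ref{cor:sparse} it is also at most $(\epsilon')^2\norm{\Olow}^2$.
\end{enumerate}
Adding them proves Eq.~\eqref{eq:main}.

\subsection{Sample size and running time}

Since $1/\epsilon\le1.5^k$, Eqs.~\eqref{eq:params} and~\eqref{eq:N} give $N\le2^{\mathcal{O}(k)}\min(n,\gamma^{-17})^k\log(2n/\delta)$. This implies Eq.~\eqref{eq:Nasymp}, because $1/\gamma\le(2/\epsilon')^2$ and $\min(2n,2/\epsilon')\ge2$.

A bounded-degree observable has $\mathcal{O}(n)$ nonzero Pauli coefficients, so the numbers $y_\ell(O)$ take time $\mathcal{O}(nN)$ in total. Each of the at most $e^3n^k$ coefficients $\hat\alpha_P$ then takes time $\mathcal{O}(kN)$, and the sum defining $h$ has at most $e^3n^k$ terms. This completes the proof of Theorem~\ref{thm:main}. \hfill$\square$

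\medskip
\noindent\emph{The original cutoff.}
In our notation, the rule in \cite{HCP} keeps the coefficient of $P$ when $3^{-|P|}>2\tilde\epsilon$ and $|\tilde\alpha_P|>2\cdot3^{c|P|}\sqrt{\tilde\epsilon}\,\pnorm{O}{1}$. Here $\tilde\epsilon$ is a hyperparameter, and $c=1/2$ in their Appendix~E and $c=3/2$ in their main text. Take $\sqrt{\tilde\epsilon}=3^{-3k/2}\tau$ and use this value in place of $\tau$ in Eq.~\eqref{eq:N}, which multiplies $N$ by at most $27^k$. The first condition then always holds. The estimation error is at most $\theta'=3^{-3k/2}\theta$, and every cutoff lies in $[2\theta',2\theta]$. So Eq.~\eqref{eq:threshold} still holds, and Theorem~\ref{thm:main} applies to that rule as well.

\end{document}
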